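# APPROXIMATE MEMBERSHIP IN SUMS OF JUMP SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the trade-off between running time and additive error for the membership problem in sums of jump systems. Let $q$ finite jump systems in $\mathbf Z^n$ be given, each by a membership oracle and one of its points, and let their sum have width $w$. For any integer $k$ with $1\le k\le n$, we find a point of the sum whose $\ell_1$-distance from a given vector exceeds the minimum by less than $k$, in $w^{\mathrm O(n/k)}\,\mathrm{poly}(n,q)$ time. For constant-parity summands the bound improves to $2^{\mathrm O(n/k)}\,\mathrm{poly}(n,q,\log w)$. Both exponents are optimal up to constant factors, already for two summands and for every $w\ge3$. In particular, for the distance between two delta-matroids and for matroid matching, the smallest additive error attainable in oracle polynomial time has order $n/\log n$.

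**Key words.** jump system, delta-matroid, bisubmodular function, matroid matching, approximation scheme

**AMS subject classification.** 90C27

## 1. Introduction.

Consider the lattice $\mathbf Z^V$ on a set $V$ of $n$ elements, with the norm $\|z\|=\sum_{v\in V}|z(v)|$. A *step* is an integer vector of norm one. It is a step *from $y$ toward $z$* if adding it to $y$ decreases the distance to $z$. A nonempty set $J\subseteq\mathbf Z^V$ is called a *jump system* if it satisfies the following *two-step axiom*:

> For any $y,z\in J$ and any step $s$ from $y$ toward $z$, either $y+s\in J$, or $y+s+s'\in J$ for some step $s'$ from $y+s$ toward $z$.

All jump systems in this paper are finite. Given jump systems $J_1,\dots,J_q$ and a vector $b\in\mathbf Z^V$, the *membership problem* asks whether $b$ belongs to the Minkowski sum $J=J_1+\cdots+J_q$. More generally, it asks for

$$\mathrm{dist}(b,J)=\min\{\|z-b\|\mid z\in J\}.$$

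This paper presents an additive approximation scheme for this problem, together with matching lower bounds.

Jump systems were introduced by Bouchet–Cunningham [2], who proved that they are closed under sums. The jump systems in $\{0,1\}^V$ are the delta-matroids, which include the base families of matroids. Lovász [15] studied the membership problem as a common framework for graph factors and matroid intersection, and he proved a min-max formula under additional assumptions. For example, the degree sequences of the subgraphs of a graph form the sum of the jump systems $\{\mathbf 0,\chi_u+\chi_v\}$ over the edges $uv$, where $\chi_u$ denotes a unit vector. Two delta-matroids $J_1$ and $J_2$ have a common feasible set if and only if $\mathbf 0\in J_1+(-J_2)$.

The convex hull of a jump system is a bisubmodular polyhedron [2]. The bisubmodular function minimization algorithm of Fujishige–Iwata [5] tests membership in this polyhedron. It therefore solves the problem when $J$ is *convex*, that is, when $J$ contains all the lattice points of its convex hull. Convexity is lost, however, under sums. For a graph made of $n/3$ disjoint triangles, the all-one vector lies in the convex hull of the degree sequences and has distance $n/3$ from them.

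Exact polynomial algorithms are known for several other cases. These include linear matroid matching by Lovász [14], linear delta-matroid parity by Geelen–Iwata–Murota [7], and networks of explicitly listed even delta-matroids by Kazda–Kolmogorov–Rolínek [11]. Kobayashi [12] and Sebő [16] treat the intersection with a product of one-dimensional jump systems, given an oracle for parity constraints. See also Bouchet–Jackson [3] for structural results on two delta-matroids. The general problem contains matroid matching, which requires exponentially many oracle calls, as shown by Jensen–Korte [9] and Lovász [14].

For matroid matching, Lee–Sviridenko–Vondrák [13] proved that local search achieves the ratio $1-\varepsilon$ in polynomial time for each fixed $\varepsilon>0$. A recent preprint [18] reduces the degree of the polynomial to $\mathrm O(1/\varepsilon)$ and allows weights. When the optimum is linear in $n$, the error that these schemes guarantee in polynomial time is also linear in $n$. We are not aware of a published approximation scheme for arbitrary delta-matroids or jump systems.

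In the present paper, each summand is given by a membership oracle and one of its points. Running times count oracle calls and arithmetic operations. The *width* of a jump system is the least integer $w\ge2$ such that a translate of $\{0,\dots,w-1\}^V$ contains it. Let $w$ be the width of $J$, and let $k$ be an integer with $1\le k\le n$. Our deterministic algorithm finds $x_j\in J_j$ for $j=1,\dots,q$ such that

$$\|x_1+\cdots+x_q-b\|<\mathrm{dist}(b,J)+k. \tag{1.1}$$

It runs in $w^{\mathrm O(n/k)}\,\mathrm{poly}(n,q)$ time (Theorem 4.5). The exponent does not depend on the number of summands.

A jump system has *constant parity* if the coordinate sums of its points all have the same parity. For such summands, and for their projections, the running time improves to $2^{\mathrm O(n/k)}\,\mathrm{poly}(n,q,\log w)$ (Theorem 5.3). Here bisubmodular function minimization supplies the starting point. Neither exponent can be improved by more than a constant factor, even by a randomized algorithm (Theorem 6.1).

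Thus the distance between two arbitrary delta-matroids can be approximated within $\varepsilon n$ in $2^{\mathrm O(1/\varepsilon)}\,\mathrm{poly}(n)$ time. An error of $n/\log n$ is attainable in polynomial time, whereas an error of $\mathrm o(n/\log n)$ is not. The same holds for matroid matching in a graph with $n$ vertices. This improves the unweighted guarantees of [13, 18] when the optimum is $\Omega(n)$; their guarantees remain better when the optimum is very small.

The algorithm keeps many solutions of equal value and moves their errors from heavily loaded coordinates to lightly loaded ones. This part is modeled on the use of convex combinations by Cunningham [4], Iwata–Fleischer–Fujishige [8], and Fujishige–Iwata [5]. The main new ingredient is that the problem restricted to the heavily loaded coordinates can be solved *exactly*. A splitting theorem shows that exhaustive search is needed only on coordinates where no optimal solution has an error. The loads guarantee that there are only $\mathrm O(n/k)$ such coordinates in each search.

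## 2. Jump systems.

This section collects the tools on jump systems and proves the splitting theorem.

A *box* is a product of nonempty, possibly unbounded, integer intervals. We denote by $[y,z]$ the smallest box containing $y$ and $z$, and we write $y\sqsubseteq z$ if $y\in[\mathbf 0,z]$. For a set $A$ of coordinates, put $\|z\|_A=\sum_{u\in A}|z(u)|$ and $z(A)=\sum_{u\in A}z(u)$. The vector of absolute values of the entries of $z$ is denoted by $|z|$.

Jump systems are closed under translations, sign changes of coordinates, direct products, coordinate projections, and nonempty intersections with boxes [2]. For a single jump system, we have the following result.

**THEOREM 2.1** (Shioura–Tanaka [17]). *Given a membership oracle and a point of a jump system in $\mathbf Z^V$ of width $w$, one can minimize a separable convex function over it in time polynomial in $n$ and $\log w$.*

In particular, we can optimize a linear function and find a point nearest to a box. Hence we can also test membership in a projection and lift a point of the projection to the original jump system.

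An *aggregation* is a linear map $\varphi:\mathbf Z^F\to\mathbf Z^W$ that sends each unit vector $\chi_f$ to some unit vector $\chi_u$. The *fiber* of $u\in W$ is $F_u=\{f\mid\varphi(\chi_f)=\chi_u\}$. For the rest of this section, fix an aggregation $\varphi$ and a jump system $\Omega\subseteq\mathbf Z^F$ with a membership oracle.

Let $D\subseteq\mathbf Z^W$ be a box. For $\alpha\in\mathbf Z^F$, let $p(\alpha)$ be the unique point of $D$ nearest to $\varphi(\alpha)$, and define

$$\xi(\alpha)=\varphi(\alpha)-p(\alpha),\qquad h(\alpha)=\|\xi(\alpha)\|.$$

We call $\xi(\alpha)$ the *excess* of $\alpha$. A step $s$ that changes $h$ leaves $p$ unchanged and adds $\varphi(s)$ to the excess. The step is *descending* at $\alpha$ if $h(\alpha+s)<h(\alpha)$, or equivalently, if $-\varphi(s)\sqsubseteq\xi(\alpha)$.

A *move* replaces $\alpha\in\Omega$ by $\alpha'=\alpha+s+s'\in\Omega$, where $s$ and $s'$ are steps, $s$ is descending at $\alpha$, and $h(\alpha')=h(\alpha)$. Both steps change $h$. Therefore a move preserves $p$, and its reverse is also a move. The step $s$ lies in the fiber of a coordinate where $\xi(\alpha)$ is nonzero, and $s'$ lies in the fiber of a coordinate where $\xi(\alpha')$ is nonzero.

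For $\alpha,\beta\in\Omega$, Procedure Approach$(\alpha,\beta,D)$ starts with $\gamma:=\alpha$. While some step $s$ from $\gamma$ toward $\beta$ is descending at $\gamma$, it replaces $\gamma$ by a point $\gamma+s$ or $\gamma+s+s'$ of $\Omega$ provided by the two-step axiom. It then returns $\gamma$.

The next four lemmas are constructive forms of standard arguments; see [1, 2, 10, 15]. The procedures in them run in time polynomial in $|F|$, $|W|$, and the width of $\Omega$.

**LEMMA 2.2.** *Procedure* Approach$(\alpha,\beta,D)$ *performs at most $\|\alpha-\beta\|$ iterations. Each iteration either decreases $h$ or is a move. The output $\gamma$ satisfies $\xi(\gamma)\sqsubseteq\xi(\beta)$.*

*Proof.* Each iteration brings $\gamma$ closer to $\beta$. Its first step decreases $h$ by one, and its second step, if any, increases $h$ by at most one. Suppose $\xi(\gamma)(u)>0$ at termination. Then $-\chi_f$ is descending for every $f\in F_u$, so $\beta\ge\gamma$ on $F_u$. This implies $\xi(\beta)(u)\ge\xi(\gamma)(u)$. The case $\xi(\gamma)(u)<0$ is symmetric. ∎

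**LEMMA 2.3.** *Given $\alpha,\beta\in\Omega$ and a step $\sigma$ from $\varphi(\alpha)$ toward $\varphi(\beta)$, one can find $\gamma\in\Omega$ such that $\varphi(\gamma)$ is either $\varphi(\alpha)+\sigma$ or $\varphi(\alpha)+\sigma+\sigma'$, where $\sigma'$ is a step from $\varphi(\alpha)+\sigma$ toward $\varphi(\beta)$. In particular, $\varphi(\Omega)$ is a jump system.*

*Proof.* Take $D=[\varphi(\alpha)+\sigma,\varphi(\beta)]$. Then $h(\alpha)=1$, $p(\alpha)=\varphi(\alpha)+\sigma$, and $h(\beta)=0$. Run Approach$(\alpha,\beta,D)$ until $h$ first becomes zero. All iterations but the last are moves and preserve $p$. Hence the first step of the last iteration brings the image to $\varphi(\alpha)+\sigma$. The second step, if any, keeps the image in $D$ and is therefore directed toward $\varphi(\beta)$. ∎

**LEMMA 2.4.** *Let $g(d)=\mathrm{dist}(d,\varphi(\Omega))$ for $d\in\mathbf Z^W$. If $g(d^*)<g(d)$, then $g(d+\sigma)=g(d)-1$ for some step $\sigma$ from $d$ toward $d^*$.*

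*Proof.* Take $D=[d,d^*]$. It suffices to find $\gamma\in\Omega$ with $\|\varphi(\gamma)-d\|=g(d)>h(\gamma)$. Indeed, we then have $p(\gamma)\ne d$, and a step from $d$ toward $p(\gamma)$ is directed toward both $d^*$ and $\varphi(\gamma)$.

Let $\alpha$ and $\beta$ attain $g(d)$ and $g(d^*)$, respectively. If $h(\alpha)<g(d)$, take $\gamma=\alpha$. Otherwise $p(\alpha)=d$ and $h(\beta)<h(\alpha)$. Run Approach$(\alpha,\beta,D)$ until $h$ first decreases, and let $\gamma$ be the resulting point. Just before the last iteration we have $p=d$ and $h=g(d)$. The first step of that iteration brings the image closer to $d$, and the second step takes it at most one unit away. Thus $\gamma$ is as required. ∎

**LEMMA 2.5.** *Given $A\subseteq W$ and $\alpha,\beta\in\Omega$ with $\|\varphi(\beta)\|_A<\|\varphi(\alpha)\|_A$, one can find $\gamma\in\Omega$ with $\|\varphi(\gamma)-\varphi(\alpha)\|\le2$ such that either*

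(a) $\|\varphi(\gamma)\|<\|\varphi(\alpha)\|$, *or*

(b) $|\varphi(\gamma)|=|\varphi(\alpha)|-\chi_u+\chi_{u'}$ *for some $u\in A$ and $u'\in W\setminus A$.*

*Proof.* Let $D$ consist of the vectors that vanish on $A$, and let $\beta'$ be the output of Approach$(\beta,\alpha,D)$. On the coordinates in $A$, we have $\varphi(\beta')\sqsubseteq\varphi(\alpha)$ and $\varphi(\beta')\neq\varphi(\alpha)$. Apply Lemma 2.3 to $\alpha$, $\beta'$, and a step $\sigma$ in a coordinate of $A$. In the coordinates of $A$, every step on the way from $\varphi(\alpha)$ to $\varphi(\beta')$ decreases an absolute value. Hence (a) holds unless a second step increases an absolute value outside $A$, in which case (b) holds. ∎

We refer to this procedure as Transfer$(\alpha,\beta,A)$.

We now come to the splitting theorem. It is in the spirit of the Gallai–Edmonds decomposition and of the analysis by Lovász [15] of the points of a jump system nearest to a box. What we need is a statement about the preimages of those points under $\varphi$.

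**THEOREM 2.6.** *Let $D$ be a box, let $\mathcal O$ be the set of minimizers of $h$ in $\Omega$, and put*

$$T=\{u\in W\mid \xi(\gamma)(u)\ne0\text{ for some }\gamma\in\mathcal O\}.$$

*For $\omega,\eta\in\mathcal O$, let $\zeta$ agree with $\omega$ on the fibers of the elements of $T$ and with $\eta$ on all other fibers. Then $\zeta\in\mathcal O$, $\xi(\zeta)=\xi(\omega)$, and $p(\zeta)=p(\eta)$.*

*Proof.* Let $\mathcal A$ and $\mathcal B$ be the sets of points reachable by moves from $\omega$ and $\eta$, respectively. Both are subsets of $\mathcal O$. By optimality, the two-step axiom applied to a descending step at a point of $\mathcal O$ always yields a move. Call a pair $(\alpha,\beta)\in\mathcal A\times\mathcal B$ *closest* if it minimizes $\|\alpha-\beta\|$. We first show that every closest pair satisfies

$$\xi(\alpha)=\xi(\beta),\qquad\text{and}\qquad \alpha=\beta\text{ on }F_u\text{ whenever }\xi(\alpha)(u)\ne0. \tag{2.1}$$

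No step from $\alpha$ toward $\beta$ is descending, since it would give a closer pair. By Lemma 2.2 we have $\xi(\alpha)\sqsubseteq\xi(\beta)$, and equality follows because the norms are equal. If $\xi(\alpha)(u)>0$, then $\beta\ge\alpha$ on $F_u$ and $\beta(F_u)=\alpha(F_u)$, so the two points agree on $F_u$. The negative case is symmetric. This proves (2.1).

Next, let $(\alpha,\beta)$ be closest, and let $\alpha'=\alpha+s+s'\neq\alpha$ be obtained by a move. We claim that $(\alpha',\beta+s+s')$ is a closest pair. By (2.1), the step $s$ is descending at $\beta$, and $\alpha$ and $\beta$ agree in the coordinate of $s$. Since $s'\ne-s$, the step $s$ is directed from $\beta$ toward $\alpha'$. The two-step axiom gives a move from $\beta$ to $\beta'=\beta+s+s''$ with

$$\|\alpha'-\beta'\|=\|\alpha-\beta+s'\|-1\le\|\alpha-\beta\|.$$

Hence $(\alpha',\beta')$ is closest. Applying (2.1) to both pairs, we obtain $\varphi(s')=\varphi(s'')$. Thus $s'$ and $s''$ lie in the same fiber $F_u$, and $\xi(\alpha')(u)\ne0$. The vector $\beta'-\alpha'$ agrees with $\beta-\alpha$ outside $F_u$, and it vanishes on $F_u$ by (2.1). Since the two vectors have the same norm, they are equal. This proves the claim.

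Moves are reversible, so there is a single vector $\kappa$ such that $(\alpha,\alpha+\kappa)$ is closest for all $\alpha\in\mathcal A$. For $u\in T$, choose $\gamma\in\mathcal O$ with $\xi(\gamma)(u)\ne0$. Procedure Approach$(\omega,\gamma,D)$ returns a point of $\mathcal A$ with the same excess as $\gamma$. By (2.1), $\kappa$ vanishes on $F_u$.

Therefore $\omega+\kappa\in\mathcal B$ agrees with $\omega$ on the fibers of the elements of $T$. Moves within $\mathcal O$ change no other fiber and preserve $p$. Hence $\omega+\kappa=\zeta$ and $p(\zeta)=p(\eta)$. Finally, $\xi(\zeta)=\xi(\omega)$ follows from (2.1). ∎

## 3. Balancing algorithm.

This section describes the algorithm. It consists of a main routine Balance and three procedures: Certify, Enlarge, and Search.

We first replace $b$ by the nearest point of the smallest box containing $J$. This decreases $\|z-b\|$ by the same amount for all $z\in J$. We then translate $J_1$ so that $b=\mathbf 0$. Put $E=\{1,\dots,q\}\times V$ and

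$$K=J_1\times\cdots\times J_q\subseteq\mathbf Z^E,\qquad \pi(x)=x_1+\cdots+x_q\quad\text{for }x=(x_1,\dots,x_q)\in\mathbf Z^E.$$

Then $K$ is a jump system, $\pi$ is an aggregation, and our task is to minimize $\|\pi(x)\|$ over $K$. Note that $\|\pi(x)\|\le nw$ for every $x\in K$.

The main routine keeps $N=\lceil3n^2/k\rceil$ points $x^1,\dots,x^N\in K$ with a common value of $\|\pi(x^i)\|$. The *load* of $v\in V$ is

$$\ell(v)=\sum_{i=1}^N|\pi(x^i)(v)|.$$

Each iteration chooses an integer $\theta$ between $2n$ and $3n$ that is not a load. Such an integer exists because there are at most $n$ loads. Let $R$ be the set of elements of load greater than $\theta$. The routine looks for $y\in K$ and an index $i$ with $\|\pi(y)\|_R<\|\pi(x^i)\|_R$, and it applies Transfer to them. It stops when no such $y$ exists. See Figure 3.1.

```
Balance(J_1, ..., J_q, k):
N := ⌈3n²/k⌉;
x^1, ..., x^N ← copies of one point of K;
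Repeat
    θ ← an integer in [2n, 3n] that is not a value of ℓ;
    R := {v | ℓ(v) > θ};
    If ‖π(x^i')‖_R < ‖π(x^i)‖_R for some i and i' then
        y := x^i';
    Else
        i := 1;
        Project the summands and x^1, ..., x^N to R and apply Certify;
        If Certify reports optimality then return x^1;
        y ← a point of K whose projection is the output of Certify;
    x^i := Transfer(x^i, y, R);
    If ‖π(x^i)‖ has decreased then replace all of x^1, ..., x^N by x^i.
```

FIG. 3.1. *The main routine.*

**Procedure Certify.** This procedure works on the projected instance, for which we keep the symbols $V$, $E$, $K$, $J_j$, and $\pi$. Thus $n$ and $w$ are now upper bounds on $|V|$ and on the width. The input consists of $x^1,\dots,x^N\in K$ such that

$$\|\pi(x^i)\|=m\quad(i=1,\dots,N),\qquad \ell(v)>2n\quad(v\in V). \tag{3.1}$$

The procedure either finds $x\in K$ with $\|\pi(x)\|<m$ or reports that $m$ is the minimum.

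It keeps a box $B=\prod_{e\in E}B_e$, which starts as $\{x^\circ\}$ with $x^\circ=x^1$ and grows one unit at a time. A *state* is a pair $(x,t)\in K\times B$. Its *residual* is

$$\rho(x,t)=(x-t,\ \pi(t))\in\mathbf Z^W,\qquad W=E\cup V.$$

We have $\|\rho(x,t)\|\ge\|\pi(x)\|$, with equality if $t=x$.

We identify a state with the vector $(x,-t,t)$. The states then form a jump system $\Omega$, namely the product of $K$ and the diagonal segments $\{(-a,a)\mid a\in B_e\}$, and $\rho$ is an aggregation. The fiber of $e\in E$ carries the entries $x(e)$ and $-t(e)$. The fiber of $v\in V$ carries the entries $t(1,v),\dots,t(q,v)$. Inside Certify, the results of section 2 are applied to this $\Omega$ with $\varphi=\rho$.

Let $g(d)=\mathrm{dist}(d,\rho(\Omega))$. The procedure maintains $g(\mathbf 0)=m$, so that $g(d)\ge m-\|d\|$ for all $d$. A vector $d\in\mathbf Z^W$ is *tight* if $\|d\|\le2$ and $g(d)=m-\|d\|$. A state that attains $g(d)$ is a *witness* of $d$. The procedure keeps a *table* of all tight vectors, each with one witness. Initially, the tight vectors are those $d\sqsubseteq(\mathbf 0,\pi(x^\circ))$ with $\|d\|\le2$, and $(x^\circ,x^\circ)$ is a witness of each of them.

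The procedure also keeps states $\omega^1,\dots,\omega^N$ whose residuals have norm $m$. For $v\in V$ and $S\subseteq V$, put

$$W(v)=\{v\}\cup\{(1,v),\dots,(q,v)\},\qquad W(S)=\bigcup_{v\in S}W(v),\qquad \lambda(v)=\sum_{i=1}^N\|\rho(\omega^i)\|_{W(v)}.$$

We say that $B_e$ is *full* if it equals $[x^\circ(e)-w-1,\,x^\circ(e)+w+1]$. When $\lambda(v^*)\ge n$ holds for an element $v^*$, the procedure *opens* $v^*$ by enlarging $B_{(j,v^*)}$ to the full interval for every $j$. The set of opened elements is denoted by $U$. When no further element can be opened, the input points are used to redistribute $\lambda$. See Figure 3.2.

```
Certify(x^1, ..., x^N):
x° := x^1;  B := {x°};  U := ∅;  initialize the table;
ω^i := (x°, x°) for i = 1, ..., N;
While U ≠ V do
    If some v* ∈ V \ U has λ(v*) ≥ n then
        Apply Enlarge until B_(j,v*) is full for every j;
        U := U ∪ {v*};
    Else
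        θ ← an integer in [n, 2n] that is not a value of λ;
        S := {v | λ(v) > θ};
        i ← an index with ‖ρ(ω^i)‖_W(S) > ‖π(x^i)‖_S;
        t ← the vector equal to x^i on E ∩ W(S) and to x° elsewhere;
        ω^i := Transfer(ω^i, (x^i, t), W(S));
Report optimality.
```

FIG. 3.2. *Procedure* Certify. *It stops early if* Enlarge *finds a better point.*

**Procedure Enlarge.** This procedure extends one interval $B_e$, with $e=(j,v^*)$, by one unit in a direction $\iota\in\{+1,-1\}$. The new box is $B\cup(B+\iota\chi_e)$. Put $r=\iota(\chi_e-\chi_{v^*})\in\mathbf Z^W$. Since $\rho(x,t+\iota\chi_e)=\rho(x,t)-r$, the distance function for the new box is

$$g'(d)=\min\{g(d),\ g(d+r)\}. \tag{3.2}$$

Before changing $B$, the procedure calls Search$(d',d+r)$ for all $d$ with $\|d\|\le2$ and all tight $d'$ with $\|d+r-d'\|\le2$. For each state $(x,t)$ returned, it records $(x,t+\iota\chi_e)$ as a *candidate*. The old witnesses are also candidates.

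If the residual of some candidate has norm less than $m$, then Certify stops and returns the first component of that candidate. Otherwise $B$ is extended, and the new table lists every $d$ with $\|d\|\le2$ whose distance from the residual of some candidate is $m-\|d\|$. That candidate is stored as its witness.

**Procedure Search.** Search$(d',d'')$ tries to turn the witness of $d'$ into a state whose residual is equally close to $d''$. It first spreads the excess of the witness by approaching each $\omega^i$. It then searches exhaustively on the element being opened and on the opened elements that received no excess. See Figure 3.3.

```
Search(d', d''):
ω = (x, t) ← the witness of d';
μ := m − ‖d'‖;  D := [d', d''];
For i = 1, ..., N do
    α^i := Approach(ω, ω^i, D);
    If h(α^i) < μ then fail;
C := {v ∈ V | some ξ(α^i) has a nonzero entry in W(v)};
P := (U \ C) ∪ {v*};
Return a state (x', t') satisfying (3.3), or fail if there is none.
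```

FIG. 3.3. *Procedure* Search.

The condition in the last line is

$$\rho(x',t')=\rho(\omega)+d''-d',\qquad t'=t\ \text{ on }E\setminus W(P). \tag{3.3}$$

It is tested by dynamic programming. Write $d''-d'=(\delta_1,\dots,\delta_q,\delta_0)$ according to $W=E\cup V$, and put $\tau=t'-t$. The first equation of (3.3) says that $x'_j=x_j+\delta_j+\tau_j$ for each $j$ and that $\tau_1+\cdots+\tau_q=\delta_0$. Let $\Gamma_j$ be the set of vectors $\tau_j\in\mathbf Z^V$ supported on $P$ such that

$$x_j+\delta_j+\tau_j\in J_j,\qquad t(j,v)+\tau_j(v)\in B_{(j,v)}\quad(v\in V).$$

Then (3.3) is solvable if and only if $\delta_0\in\Gamma_1+\cdots+\Gamma_q$.

Each $\Gamma_j$ can be listed with $(2w-1)^{|P|}$ oracle calls. Each partial sum $\Gamma_1+\cdots+\Gamma_j$ is supported on $P$ and lies in a translate of $J_1+\cdots+J_j$, so it has at most $w^{|P|}$ elements. Computing these partial sums in order solves (3.3) in $w^{\mathrm O(|P|)}\,\mathrm{poly}(n,q)$ time.

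## 4. Validity and complexity.

We analyze the procedures from the innermost one outward. The following invariants of Certify are assumed in Lemmas 4.1–4.3 and verified in Lemma 4.4.

(I1) We have $g(\mathbf 0)=m$, and the table consists of all tight vectors with their witnesses.

(I2) Each $\omega^i$ is a state with $\|\rho(\omega^i)\|=m$, and $\lambda(v)\ge n$ for all $v\in U$.

(I3) The interval $B_{(j,v)}$ is full for $v\in U$. It equals $\{x^\circ(j,v)\}$ if $v$ is neither in $U$ nor being opened.

**LEMMA 4.1.** *The set $P$ in Procedure* Search *satisfies $|P|\le 4N/n+1$.*

*Proof.* If $P$ is constructed, each $\xi(\alpha^i)$ has norm $\mu$ and is supported on $W(C)$. Lemma 2.2 gives $\xi(\alpha^i)\sqsubseteq\xi(\omega^i)$. Since $d'\in D$, we have

$$\|\rho(\omega^i)-d'\|_{W(C)}\ge\|\xi(\omega^i)\|_{W(C)}\ge\mu=m-\|d'\|.$$

Hence $\|\rho(\omega^i)\|_{W(C)}\ge m-2\|d'\|\ge m-4$. Summing over $i$, we obtain $\lambda(V\setminus C)\le4N$. By (I2), it follows that $|U\setminus C|\le4N/n$. ∎

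We call a pair $(d',d'')$ *linked* if $d'$ is tight, $\|d''-d'\|\le2$, and

$$g(d')=g(d'')=\min\{g(d)\mid d\in[d',d'']\}.$$

**LEMMA 4.2.** *If $(d',d'')$ is linked, then* Search$(d',d'')$ *returns a witness of $d''$.*

*Proof.* A solution of (3.3) satisfies $\|\rho(x',t')-d''\|=\|\rho(\omega)-d'\|=\mu=g(d'')$. It therefore suffices to show that the procedure does not fail.

Let $\mathcal O$ and $T$ be as in Theorem 2.6 for $D=[d',d'']$. The minimum of $h$ is $\mu$, so every $\alpha^i$ belongs to $\mathcal O$ and passes the test. Let $\eta$ be any witness of $d''$. Then $\omega,\eta\in\mathcal O$, $p(\omega)=d'$, and $p(\eta)=d''$.

We claim that $U\cap C\subseteq T$. Let $v\in U\cap C$, and let $\alpha^i=(\bar x,\bar t)$ have nonzero excess somewhere in $W(v)$. If this happens at $v$, then $v\in T$. Otherwise it happens at some $e=(j,v)$, and by symmetry we may assume that the excess is positive. Then $\bar x(e)-\bar t(e)>d'(e)\ge-2$, so that

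$$\bar t(e)+1\le\bar x(e)+2\le x^\circ(e)+w+1.$$

Since $B_e$ is full, $(\bar x,\bar t+\chi_e)$ is a state. Its excess at $e$ is smaller by one, and the only other residual entry that has changed is the one at $v$. As $\alpha^i$ is optimal, the absolute value of the excess at $v$ must have increased by one. The new state thus belongs to $\mathcal O$ and shows that $v\in T$.

Let $\zeta=(x',t')$ be the state obtained from $\omega$ and $\eta$ by Theorem 2.6. We have

$$\rho(\zeta)=p(\eta)+\xi(\omega)=\rho(\omega)+d''-d'.$$

For $v\in U\cap C$, the states $\zeta$ and $\omega$ agree on the fiber of $v$, which means that $t'(j,v)=t(j,v)$ for all $j$. The same holds for $v\notin U\cup\{v^*\}$ by (I3). Hence $\zeta$ solves (3.3). ∎

**LEMMA 4.3.** *If $g'(\mathbf 0)<m$, then* Enlarge *finds a candidate whose residual has norm less than $m$. Otherwise* (I1) *holds for the new box and the new table.*

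*Proof.* Suppose $g'(\mathbf 0)<m$. By (3.2), $g(r)$ is $m-2$ or $m-1$. In the former case, $r$ is tight and $(r,r)$ is linked. In the latter case, Lemma 2.4 gives a tight step $\sigma\sqsubseteq r$. The box $[\sigma,r]$ has only two points, so $(\sigma,r)$ is linked. In both cases, Lemma 4.2 shows that a call with $d=\mathbf 0$ yields the required candidate.

Now suppose $g'(\mathbf 0)=m$. Then $g'(d)\ge m-\|d\|$ for all $d$, so every entry of the new table is correct. Vectors that were tight keep their witnesses. It remains to consider a vector $d$ that becomes tight. With $\mu=m-\|d\|$, it satisfies

$$g(d+r)=\mu<g(d).$$

Starting from $\mathbf 0$, apply Lemma 2.4 toward $d+r$ exactly $\|d\|$ times. We obtain $d'\sqsubseteq d+r$ with $\|d'\|=\|d\|$ and $g(d')=\mu$. Thus $d'$ is tight for the old box. By Lemma 4.2, it suffices to show that $(d',d+r)$ is linked.

This is clear if $d'=d+r$. Otherwise $\|d+r\|>\|d\|$. Since $\|r\|=2$, parity forces $\|d+r\|=\|d\|+2$. In particular, $\|d+r-d'\|=2$, and no cancellation occurs in the sum $d+r$. Every point of $[d',d+r]$ other than $d'$ and $d+r$ therefore has the form $d+r-\sigma$, where $\sigma$ is a step with $\sigma\sqsubseteq d$ or $\sigma\sqsubseteq r$. If $\sigma\sqsubseteq d$, then

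$$g(d+r-\sigma)\ge g'(d-\sigma)\ge m-\|d-\sigma\|=\mu+1.$$

If $\sigma\sqsubseteq r$, then $\|r-\sigma\|=1$ and

$$g(d+r-\sigma)\ge g(d)-1\ge\mu.$$

Hence the pair is linked. ∎

**LEMMA 4.4.** *Under condition* (3.1), *Procedure* Certify *finds $x\in K$ with $\|\pi(x)\|<m$ if one exists, and otherwise reports optimality. Apart from solving* (3.3), *it takes time polynomial in $n$, $q$, $w$, and $N$. It solves* (3.3) *polynomially many times.*

*Proof.* The invariants hold initially. Consider an iteration that opens an element. It preserves (I2) and (I3). By Lemma 4.3, each application of Enlarge either preserves (I1) or finds $(x,t)$ with $\|\pi(x)\|\le\|\rho(x,t)\|<m$.

Consider an iteration of the other kind. Every $v\notin U$ has $\lambda(v)<n$, so $S\subseteq U\ne V$. Each $v\notin S$ satisfies $\lambda(v)<\theta\le2n<\ell(v)$. Since $\lambda(V)=\ell(V)=Nm$, we have $\lambda(S)>\ell(S)$. Hence the required index $i$ exists. By (I3), the pair $(x^i,t)$ is a state, and

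$$\|\rho(x^i,t)\|_{W(S)}=\|\pi(x^i)\|_S<\|\rho(\omega^i)\|_{W(S)}.$$

Thus Transfer is applicable. Case (a) of Lemma 2.5 is excluded by (I1). Consequently, one unit of $\lambda$ passes from an element with $\lambda\ge\theta+1$ to an element with $\lambda\le\theta-1$. This preserves (I2) and decreases $\sum_v\lambda(v)^2$ by at least two.

The sum $\sum_v\lambda(v)^2$ starts at no more than $(Nnw)^2$, and Enlarge does not affect it. Enlarge is applied at most $nq(2w+2)$ times, and each application calls Search $\mathrm O(|W|^4)$ times. This proves the bounds.

Finally, if the procedure reaches $U=V$, then $K\subseteq B$. For every $x\in K$ the pair $(x,x)$ is a state, and (I1) gives $\|\pi(x)\|\ge m$. ∎

**THEOREM 4.5.** *Let $J_1,\dots,J_q\subseteq\mathbf Z^V$ be finite jump systems, each given by a membership oracle and one point, whose sum has width $w$. For any $b\in\mathbf Z^V$ and any integer $k$ with $1\le k\le n$, Algorithm* Balance *finds $x_j\in J_j$ satisfying* (1.1) *in $w^{\mathrm O(n/k)}\,\mathrm{poly}(n,q)$ time.*

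*Proof.* Whenever Certify is called, the projected points have a common value $m_R=\|\pi(x^i)\|_R$, and every load in $R$ exceeds $2n$. Thus (3.1) holds. The membership oracles for the projections, and the lifting of the output, are provided by Theorem 2.1.

At termination, Lemma 4.4 shows that $\|\pi(y)\|\ge\|\pi(y)\|_R\ge m_R$ for all $y\in K$. On the other hand, every load outside $R$ is less than $3n$, and hence

$$N\bigl(\|\pi(x^1)\|-m_R\bigr)=\ell(V\setminus R)<3n^2\le Nk.$$

This proves (1.1).

The common value $\|\pi(x^i)\|$ decreases at most $nw$ times. Every other application of Transfer in Balance decreases $\sum_v\ell(v)^2$ by at least two, and this sum never exceeds $(Nnw)^2$. The number of iterations is therefore polynomial in $n$ and $w$. By Lemma 4.1, every instance of (3.3) has $|P|\le12n/k+5$. Since $n/k\ge1$, all polynomial factors in $w$ are absorbed by $w^{\mathrm O(n/k)}$. ∎

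For two delta-matroids $J_1$ and $J_2$, the sum $J_1+(-J_2)$ has width at most three. We thus find feasible sets whose symmetric difference exceeds the minimum size by less than $k$ in $2^{\mathrm O(n/k)}\,\mathrm{poly}(n)$ time.

## 5. Constant parity.

This section removes the width from the base of the exponential and makes the remaining dependence on it polylogarithmic.

We call a jump system *liftable* if it is a coordinate projection of a constant-parity jump system. The latter need not be known to the algorithm. Examples are the constant-parity jump systems themselves and the sets of lattice points of integral polymatroids. The class is closed under translations, products, projections, and nonempty intersections with boxes.

The next lemma generalizes the fact that a shortest augmenting walk in a graph visits each vertex at most twice.

**LEMMA 5.1.** *Let $\Omega\subseteq\mathbf Z^F$ be liftable and let $\varphi:\mathbf Z^F\to\mathbf Z^W$ be an aggregation. If $\alpha\in\Omega$ and $z\in\varphi(\Omega)$ satisfy $\|z-\varphi(\alpha)\|\le2$, then there is $\beta\in\Omega$ with $\varphi(\beta)=z$ and $\|\beta-\alpha\|_{F_u}\le4$ for all $u\in W$.*

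*Proof.* First suppose that $\Omega$ has constant parity. Translate it so that $\alpha=\mathbf 0$ and $\|z\|\le2$. Choose $\beta\in\Omega$ of minimum norm with $\varphi(\beta)=z$, and replace $\Omega$ by $\Omega\cap[\mathbf 0,\beta]$. Now $\beta$ is the only point of $\Omega$ with image $z$.

Fix $u\in W$. Split $F_u$ into $F^+=\{f\in F_u\mid\beta(f)>0\}$ and $F^-=F_u\setminus F^+$. By Lemma 2.3, the triples

$$\bigl(\varphi(\gamma)|_{W\setminus\{u\}},\ \gamma(F^+),\ -\gamma(F^-)\bigr)\qquad(\gamma\in\Omega)$$

form a jump system $Q$, which has constant parity. Let $(z',a^*,c^*)$ be the triple of $\beta$. We must show that $a^*+c^*\le4$.

The section $\Sigma=\{(a,c)\mid(z',a,c)\in Q\}$ is a constant-parity jump system contained in $[0,a^*]\times[0,c^*]$. The function $\Delta(a,c)=a-c-z(u)$ takes even values on $\Sigma$, and its only zero in $\Sigma$ is $(a^*,c^*)$.

Starting from $\mathbf 0\in Q$, apply the two-step axiom toward $(z',a^*,c^*)$, always taking the first step in $W\setminus\{u\}$. After at most $\|z'\|$ applications we obtain $(a_0,c_0)\in\Sigma$ with $a_0+c_0\le\|z'\|\le2$. Thus $|\Delta(a_0,c_0)|\le\|z\|\le2$. If $\Delta(a_0,c_0)=0$, we are done. By the symmetry between $a$ and $c$, we may assume that $\Delta(a_0,c_0)=2$.

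Suppose $a_0<a^*$, and apply the axiom to the step $(-1,0)$ from $(a^*,c^*)$ toward $(a_0,c_0)$. By parity, we obtain $(a^*-1,c^*-1)$ or $(a^*-2,c^*)$ in $\Sigma$. The former would be a second zero of $\Delta$. Hence we obtain the latter, where $\Delta=-2$, and $a_0\le a^*-2$. Repeated use of the axiom joins $(a_0,c_0)$ to $(a^*-2,c^*)$ by points of $\Sigma$ with $a\le a^*-2$, consecutive points being at distance two. One of them is a zero of $\Delta$, a contradiction. Therefore $a^*=a_0$ and $c^*=c_0+2$, which gives $a^*+c^*\le4$.

Now let $\Omega$ be the projection of a constant-parity jump system $\tilde\Omega\subseteq\mathbf Z^{F\cup G}$. Let $\tilde\alpha$ be a lift of $\alpha$, and let $\tilde\gamma$ be a lift of a point with image $z$. Choose an even integer $a$ such that $\tilde\gamma(G)+a-\tilde\alpha(G)\in\{0,1\}$. Take the product of $\tilde\Omega$ with the set of even integers between $0$ and $a$. Extend $\varphi$ by sending $G$ and the added coordinate to one new element.

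The images of $(\tilde\alpha,0)$ and $(\tilde\gamma,a)$ are at distance at most three. This distance is even by constant parity, so it is at most two. Applying the first case and projecting to $F$ completes the proof. ∎

To pass from the convex hull to the jump system, we use the following result.

**THEOREM 5.2** (Lovász [15]). *Let $y,z\in\mathbf Z^V$ satisfy $y(v)<z(v)$ for all $v\in V$. If the convex hull of a jump system contains a real vector lying between $y$ and $z$, then the jump system has a point in $[y,z]$.*

**THEOREM 5.3.** *In the setting of Theorem 4.5, suppose that every summand is liftable. Then points satisfying* (1.1) *can be found in $2^{\mathrm O(n/k)}\,\mathrm{poly}(n,q,\log w)$ time.*

*Proof.* We first speed up Search. The projected summands are liftable, and the diagonal segments have constant parity. Hence the states $(x',t')$ with $t'=t$ on $E\setminus W(P)$ form a liftable jump system, which contains $\omega$. Since $\|d''-d'\|\le2$, Lemma 5.1 shows that if (3.3) is solvable, it has a solution with

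$$\sum_{j=1}^q|\tau_j(v)|\le4\qquad(v\in P).$$

We may thus restrict the sets $\Gamma_j$ and their partial sums to $\{-4,\dots,4\}^P$. With this change, Balance runs in $2^{\mathrm O(n/k)}\,\mathrm{poly}(n,q,w)$ time.

It remains to reduce the width. Normalize $b=\mathbf 0$ as in section 3. For disjoint $X,Y\subseteq V$, put

$$f_j(X,Y)=\max\{z(X)-z(Y)\mid z\in J_j\},\qquad f=f_1+\cdots+f_q.$$

These functions are bisubmodular, and their bisubmodular polyhedra are the convex hulls of $J_j$ and $J$, respectively [2]. They can be evaluated by Theorem 2.1, and $f\le nw$.

Apply the algorithm of Fujishige–Iwata [5] to $f$. With $\mathrm O(n^5\log(nw))$ evaluations and arithmetic operations, it produces a convex combination $z$ of greedy extreme points such that $\|z\|<1-\min f$; see the proof of [5, Theorem 4.2]. Since $-\min f\le\mathrm{dist}(\mathbf 0,J)$, we have $\|z\|<\mathrm{dist}(\mathbf 0,J)+1$.

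A greedy extreme point for $f$ is the sum of those for $f_1,\dots,f_q$ with the same ordering and signs. We therefore obtain $z=z_1+\cdots+z_q$ with each $z_j$ in the convex hull of $J_j$. By Theorems 5.2 and 2.1, we find $x_j\in J_j$ with $\lfloor z_j(v)\rfloor\le x_j(v)\le\lfloor z_j(v)\rfloor+1$ for all $v$. By integrality,

$$\|\pi(x)\|\le\mathrm{dist}(\mathbf 0,J)+qn.$$

If $x$ is not optimal, Lemma 2.5 with $A=V$ shows that $J$ has a point of smaller norm within distance two of $\pi(x)$. By Lemma 5.1, this point is the image of a point of $K$ that differs from $x$ by at most four in each entry. Repeating the argument at most $qn$ times, we see that some optimal solution differs from $x$ by at most $4qn$ in each entry.

Intersect each $J_j$ with the box of radius $4qn$ around $x_j$. The optimal value is unchanged, the summands remain liftable, and the new sum has width at most $8q^2n+1$. The modified Balance now gives the asserted bound. ∎

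In the *matroid matching problem*, we are given a graph and a matroid on its vertex set. A matching is *independent* if the vertices it covers form an independent set. Let $\nu$ be the maximum size of an independent matching.

**COROLLARY 5.4.** *For a simple graph with $n$ vertices, a matroid given by an independence oracle, and an integer $k$ with $1\le k\le n$, an independent matching of size greater than $\nu-k/2$ can be found in $2^{\mathrm O(n/k)}\,\mathrm{poly}(n)$ time.*

*Proof.* Take one summand $\{\mathbf 0,\chi_u+\chi_v\}$ for each edge $uv$, and one summand consisting of the negatives of the characteristic vectors of the bases. All of them have constant parity. A point of the sum has the form $\deg_H-\chi_Z$ for a subgraph $H$ and a base $Z$.

If $\deg_H(v)>\chi_Z(v)$, deleting an edge at $v$ does not increase the norm. Repeating this gives an independent matching $H$ inside $Z$, for which the norm is $|Z|-2|H|$. Conversely, the vertices covered by an independent matching extend to a base. Hence the minimum norm is the rank minus $2\nu$, and Theorem 5.3 applies. ∎

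## 6. Lower bounds.

We now show that the exponents in Theorems 4.5 and 5.3 are optimal up to constant factors. We take products of two known types of examples. The first consists of the odd points of a cube together with some even points; for the unit cube, see Funk–Mayhew–Noble [6]. The second is the matroid of Jensen–Korte [9] and Lovász [14].

**THEOREM 6.1.** *Let $1\le k\le n$ and $w\ge3$. Suppose that a randomized algorithm makes at most $L$ oracle calls and attains* (1.1) *with probability at least $2/3$ for every pair of jump systems whose sum has width at most $w$. Then*

$$L\ge\tfrac13\lceil w/2\rceil^{\lfloor n/k\rfloor}-1.$$

*If the algorithm is required to work only when both summands have constant parity, then*

$$L\ge\tfrac23\,2^{\lfloor n/(4k)\rfloor}-1.$$

*The latter bound also holds for finding an independent matching of size greater than $\nu-k$ with an independence oracle.*

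*Proof.* Let $G,H\subseteq\mathbf Z^a$ be disjoint jump systems with $ka\le n$. Let $G_0\subseteq G$ be such that $H\cup\{c\}$ is a jump system for every $c\in G_0$. Consider the instances

$$J_1^c=(H\cup\{c\})^k,\qquad J_2=-G^k,\qquad b=\mathbf 0\qquad(c\in G_0),$$

with the unused coordinates fixed to zero. The initial points are chosen from $H^k$ and $-G^k$, independently of $c$.

The optimal value is zero. Each block of $x_1$ that lies in $H$ contributes at least one to $\|x_1+x_2\|$. Hence a successful output has $x_1\in J_1^c\setminus H^k$. The sets $J_1^c\setminus H^k$ are pairwise disjoint.

Fix the random choices, and simulate the algorithm for at most $L$ calls with the oracle of $H^k$ in place of that of $J_1^c$. The true run coincides with this simulation unless a queried point lies in $J_1^c\setminus H^k$. Counting the output as well, the algorithm succeeds for at most $L+1$ values of $c$. Averaging over the random choices gives $L+1\ge\frac23|G_0|$.

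For the first bound, let $a=\lfloor n/k\rfloor$. Let $G=G_0$ and $H$ consist of the points of $\{0,\dots,\lceil w/2\rceil-1\}^a$ with even and odd coordinate sum, respectively. Every subset of a box that contains all the points of one parity is a jump system. Indeed, if a step leaves the subset, any further step toward the target returns to it. The sum has width at most $w$, and $|G_0|\ge\frac12\lceil w/2\rceil^a$.

For the second bound, we may assume that $l=\lfloor n/(4k)\rfloor\ge1$. Partition $a=4l$ elements into $2l$ pairs, and identify sets with their characteristic vectors. Let $G$ consist of all unions of pairs, $G_0$ of the unions of exactly $l$ pairs, and $H$ of the $2l$-element sets outside $G_0$. Distinct members of $G_0$ differ in at least four elements, so $H$ and $H\cup\{c\}$ are base families of matroids. Both summands have constant parity, their sum has width at most three, and $|G_0|=\binom{2l}{l}\ge2^l$.

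Finally, regard the pairs as edges. The matroid with bases $J_1^c$ has $\nu=kl$, and an independent matching with more than $kl-k$ edges covers $c$ in some block. In a single block, $c$ is the only independent set gained by adding $c$ to $H$. Hence the families of sets that are independent for $J_1^c$ but not for $H^k$ are again pairwise disjoint, and the same simulation applies. ∎

## 7. Conclusion.

We have shown that additive error less than $k$ in the membership problem for sums of jump systems costs $w^{\Theta(n/k)}$ oracle calls, and $2^{\Theta(n/k)}$ oracle calls for constant-parity summands. These statements hold for $w\ge3$ and $1\le k\le n$, up to polynomial factors.

Two questions remain open. Theorem 4.5 applies to sums of arbitrary convex jump systems, whereas Theorem 5.3 covers only the liftable ones. We do not know whether the bound of Theorem 5.3 holds for all sums of convex jump systems. It would also be interesting to obtain the same trade-off when a linear cost on the summands is added to the distance.
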